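# Incremental stability or unbounded multistability: an alternative for irreducible piecewise-affine systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether incremental stability is necessary for a forced system to have few steady states. We consider continuous piecewise-affine (PWA) systems with additive input that are input-to-state stable and reachable. We assume that the modes are controllable and have no common invariant subspace, and that a stable equilibrium lies inside some region. We prove that exactly one of two situations occurs. In the first, on bounded sets of inputs and initial states, the distance between two trajectories never exceeds a constant multiple of its initial value, and each bounded periodic input has at most one asymptotically stable periodic response. In the second, for every $m$, some trigonometric polynomial input has at least $m$ exponentially stable periodic responses. The corresponding statement for smooth systems is false.

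Under the same assumptions, a finite incremental $\mathcal L_2$-gain to any PWA output that depends on the state forces the first situation. For minimal Lur'e loops, a switched linear system decides between the two.

## 1 Introduction

Incremental stability compares the trajectories of a system with one another. It has input-output forms [23, 8] and state-space forms [1, 14]. A main reason for requiring it is that its asymptotic forms give a single steady state under periodic forcing, and so exclude jump resonance. It is much more demanding than stability of an equilibrium. One may therefore hope that a system lacking it could still have only a few steady states, whatever the periodic input.

The question is natural for PWA systems, which model saturations, dead zones and one-sided springs. Incremental properties of these systems can be certified by quadratic [17, 16], piecewise-quadratic [21] or piecewise-polynomial [22] functions. Waitman et al. [21] also relate the incremental $\mathcal L_2$-gain to incremental asymptotic stability, under uniform observability and reachability assumptions. These results do not describe the systems for which incremental stability fails.

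Such systems have mostly been studied through examples. A globally exponentially stable system need not entrain to a periodic input [7]. A Lur'e loop certified by a dynamic multiplier can have two attracting periodic responses [9, 12], and forced bilinear oscillators have subharmonic and chaotic motions [18]. Larger numbers of periodic solutions are known for particular equations [4, 15], and PWA maps can have infinitely many attractors at special parameter values [19]. The closest general results we know concern linear dynamics. Fromion, Safonov and Scorletti [10] characterize incremental stability of Lur'e systems by a linear differential inclusion. Chitour, Mason and Sigalotti [5] relate finite gain to internal stability for switched linear systems.

We show that, under Assumptions 2.1–2.4 below, there is no intermediate behavior. The number of exponentially stable periodic responses is either at most one for all inputs or unbounded over inputs, and incremental stability in the sense of Lyapunov separates the two cases. The system is never perturbed: only the input is chosen.

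The proof uses matrix semigroups in the manner of [3, 5], the Zariski closure method of Goldsheid and Margulis [11], and rescaled return maps, as in homoclinic bifurcation theory [20]. The new step is to extract two kinds of scalar maps from the system. A trajectory running along a switching surface yields all increasing convex piecewise-linear maps. Boundedness of an unstable motion yields a map that bends the other way. Composing the two gives any number of attracting fixed points.

Section 2 states the assumptions and definitions, and Section 3 proves the alternative. Section 4 gives examples, and Section 5 treats the incremental $\mathcal L_2$-gain.

### Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm and $\|\cdot\|_1$ for the $\mathcal L_1$ norm. The Jacobian of $F$ is $F'$, its $j$th iterate is $F^j$, and $s_+=\max(s,0)$. The letter $\gamma$ denotes positive constants. Piecewise-linear scalar functions are continuous and have finitely many affine pieces.

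## 2 Incremental stability and periodic responses

### 2.1 Preliminaries

Consider the system

$$\dot x=f(x)+Bu,\qquad f(x)=A_ix+a_i\quad\text{for }x\in X_i, \tag{1}$$

with $x\in\mathbb R^n$ and $u\in\mathbb R^p$. The regions $X_i$ are finitely many closed convex polyhedra that cover $\mathbb R^n$ and have nonempty, pairwise disjoint interiors. The map $f$ is continuous, and hence Lipschitz with constant $L=\max_i\|A_i\|$. Let $\Gamma$ be the closed set of points near which $f$ is not affine. It is contained in the finitely many hyperplanes that bound the regions.

**Assumption 2.1.** System (1) is input-to-state stable.

Only two consequences are needed. Bounded sets of inputs and initial states give uniformly bounded trajectories, and the zero input drives compact sets uniformly to the origin.

**Assumption 2.2.** Every state is reachable from the origin with a locally square integrable input.

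**Assumption 2.3.** Each pair $(A_i,B)$ is controllable. The family $\{A_i\}$ is *irreducible*: its only common invariant subspaces are $\{0\}$ and $\mathbb R^n$.

Irreducibility means that no linear change of coordinates turns (1) into a cascade.

**Assumption 2.4.** For some constant input, (1) has an equilibrium in the interior of a region whose matrix is Hurwitz.

This follows from Assumption 2.1 when the origin is interior to a region.

### 2.2 Stability notions

**Definition 2.5 (Incremental stability).** System (1) is *incrementally stable* if for every $R>0$ there is $\gamma_R$ such that any two solutions with the same input satisfy

$$|x(t)-\tilde x(t)|\le\gamma_R\,|x(0)-\tilde x(0)|\qquad\text{for all }t\ge0 \tag{2}$$

whenever $|x(0)|$, $|\tilde x(0)|$ and $\|u\|_\infty$ are at most $R$.

Convergence is not required in (2).

A *periodic response* to a $T$-periodic input is a solution whose period is an integer multiple of $T$. It corresponds to a fixed point of an iterate of the time-$T$ map, and its stability is the local stability of that fixed point.

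**Definition 2.6 (Unbounded multistability).** System (1) is *unboundedly multistable* if for every $m$ there are $T>0$ and a $T$-periodic trigonometric polynomial input with at least $m$ distinct exponentially stable $T$-periodic responses.

## 3 An alternative for piecewise-affine systems

**Theorem 3.1.** *Under Assumptions 2.1–2.4, exactly one of the following holds.*

*(I) System (1) is incrementally stable. Every asymptotically stable periodic response to a bounded periodic input attracts all solutions, so each such input has at most one.*

*(II) System (1) is unboundedly multistable.*

For the proof, we translate the state and the input so that the equilibrium of Assumption 2.4 is $x=0$, $u=0$. Its Hurwitz matrix is denoted by $A$.

### 3.1 Input words

A *word* is a bounded measurable input $w$ on a finite interval $[0,T]$. Let $\phi_w$ be the corresponding transition map of (1). Both $\phi_w$ and its inverse are $e^{LT}$-Lipschitz. For words of equal length,

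$$\sup_x|\phi_w(x)-\phi_{\tilde w}(x)|\le e^{LT}\|B\|\,\|w-\tilde w\|_1. \tag{3}$$

A word is *clean at $x$* if every trajectory starting in some neighborhood of $x$ spends zero time in $\Gamma$. It is *clean* if it is clean at every point. The next lemma is proved in Appendix A.1.

**Lemma 3.2.**

*(i) If $w$ is clean at $x$, then $\phi_w$ is $C^1$ near $x$, and $\phi_w'(x)$ is the transition matrix of $\dot\xi=f'(x(t))\xi$. Moreover, the Lipschitz constant of $z\mapsto\phi_{\tilde w}(z)-\phi_w'(x)z$ on $\{|z-x|\le r\}$ tends to zero with $r$, uniformly for $\|\tilde w-w\|_1\le r$.*

*(ii) For almost every $x$ at which $w$ is clean, $\|\phi_w'(z)-\phi_w'(x)\|=O(|z-x|^{1/2})$ as $z\to x$.*

*(iii) Clean words are dense in $\mathcal L_1[0,T]$.*

Near $0$ the system is linear and controllable. Hence, for each $t>0$, there is an open ball $O_t$ about $0$ with the following property. For $x,y\in O_t$, some word of length $t$ is clean on $O_t$ and acts there as

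$$\xi\mapsto y+e^{tA}(\xi-x). \tag{4}$$

We call this word a *local motion*. It can be chosen to depend linearly on $y-e^{tA}x$.

**Lemma 3.3.** *Let $\Omega$ be compact.*

*(i) For each nonempty open set $O$, some clean word maps $\Omega$ into $O$.*

*(ii) Any state $x$ can be steered to any state $y$ by a word clean at $x$.*

*(iii) Such words from $0$ to the points of $\Omega$, and back, can be chosen of bounded length.*

**Proof.** (i) In the original coordinates, Assumption 2.2 and (3) give a word that maps a neighborhood of the origin into $O$. Precede it by a long interval of zero input, and approximate the result by a clean word.

(ii) Follow a clean word backward from $y$ to a point $z\notin\Gamma$. Near $z$ the system is affine and controllable, so a nonempty open set of points can be steered to $z$ without meeting $\Gamma$. Steer $x$ into that set by (i).

(iii) To return to $0$, apply (i) with $O=O_1$ and then a local motion. In the other direction, a word from $0$ to $y$ given by (ii) is clean on a small ball in $O_1$ and maps that ball onto a neighborhood of $y$. Preceded by local motions, it reaches every point of this neighborhood. Finitely many such neighborhoods cover $\Omega$. ∎

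### 3.2 The semigroup of loops

A *loop* is a word $w$ that is clean at $0$ and satisfies $\phi_w(0)=0$. Define

$$S_0=\{\phi_w'(0): w\text{ a loop}\},\qquad S=\overline{S_0},\qquad \hat S=\overline{\{\lambda M:\lambda>0,\ M\in S_0\}}.$$

All three are semigroups. The elements of $S_0$ are invertible, and $e^{tA}\in S_0$ for $t>0$. We shall see that (I) holds exactly when $S$ is bounded.

**Lemma 3.4.** *If $S$ is bounded, then (1) is incrementally stable.*

**Proof.** Fix $R$. Let $\Omega$ be a compact set containing the unit neighborhood of all trajectories with data bounded by $R$. Let $w$ be a word bounded by $R$, and let $\tilde w$ be a clean word close to it in $\mathcal L_1$.

For $|x|\le R$, both $x$ and $\phi_{\tilde w}(x)$ lie in $\Omega$. By Lemma 3.3(iii), this trajectory can be completed to a loop by two words of bounded length. Their derivatives have uniformly bounded inverses, so $\|\phi_{\tilde w}'(x)\|\le\gamma_R$, with $\gamma_R$ independent of $w$, $\tilde w$ and $x$. Thus $\phi_{\tilde w}$ is $\gamma_R$-Lipschitz on the ball of radius $R$. Letting $\tilde w\to w$ gives (2). ∎

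Let $H$ be the Zariski closure of $S_0$ in $GL_n(\mathbb R)$, that is, the set of invertible matrices satisfying every polynomial equation that holds on $S_0$. We use the standard fact that the Zariski closure of a subsemigroup of $GL_n(\mathbb R)$ is a group [2, Chapter 6].

**Lemma 3.5.**

*(i) $e^{tA_i}\in H$ for all $i$ and all real $t$.*

*(ii) Given finitely many pairs of nonzero vectors $(y_j,z_j)$, some $M\in S_0$ satisfies $z_j^TMy_j\ne0$ for all $j$.*

*(iii) There are a finite set $\mathcal K\subset S_0$ and $\gamma_0>0$ such that, for all matrices $Y,Z$ of compatible sizes,*

$$\max_{K\in\mathcal K}\|ZKY\|\ge\gamma_0\|Z\|\,\|Y\|. \tag{5}$$

**Proof.** (i) For a state $x$, take a word $w$, clean at $0$, that steers $0$ to $x$. Define the coset $H(x)=\phi_w'(0)H$. Appending a fixed word from $x$ back to $0$ shows that $H(x)$ does not depend on $w$. Consequently

$$H(\phi_w(x))=\phi_w'(x)H(x)\qquad\text{whenever $w$ is clean at }x. \tag{6}$$

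Let $y\notin\Gamma$, with $f'=A_i$ near $y$. Let $x$ precede $y$ by a short time $t$ on some trajectory. By controllability, the points reached from $x$ at time $t$ by nearby trajectories form a neighborhood of $y$. By (6), all have the coset $e^{tA_i}H(x)$. Thus $H(\cdot)$ is constant on each of the finitely many components of $\mathbb R^n\setminus\Gamma$.

Along the trajectory from $0$ of a word clean at $0$, the map $t\mapsto H(x(t))$ is continuous into the Hausdorff space $GL_n(\mathbb R)/H$. It takes finitely many values on a dense set of times, so it is constant. Hence $H(x)=H$ for every $x$. Applying (6) inside $X_i$ gives $e^{tA_i}\in H$ for small $t>0$, and then for all $t$.

(ii) By irreducibility, for each $j$ some product $M$ of matrices $e^{tA_i}$ satisfies $z_j^TMy_j\neq0$. All these products belong to one family

$$M(t_1,\dots,t_q)=e^{t_1A_{i_1}}\cdots e^{t_qA_{i_q}}.$$

A product of nonzero analytic functions on $\mathbb R^q$ is nonzero. So the polynomial $\prod_jz_j^TMy_j$ does not vanish identically on $H$, and therefore not on $S_0$.

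(iii) Let $\mathcal K\subset S_0$ be a basis of the linear span of $S_0$. By (ii) and compactness, $\max_{K}|z^TKy|\ge\gamma_0|z||y|$ for all vectors $y,z$. This implies (5). ∎

Call $x$ a *kink point* if, for $z$ near $x$,

$$f(z)=f(x)+A_i(z-x)+b\,\big(c^T(z-x)\big)_+ \tag{7}$$

with $b,c\neq0$. Both $A_i$ and $A_i+bc^T$ are then matrices of regions.

**Lemma 3.6.** *Suppose $f$ is not affine. Then there are a kink point $x$ and a solution $z(t)$, $0\le t\le\varepsilon_0$, with bounded input, such that $z(0)=x$ and $c^T(z(t)-x)\equiv0$.*

**Proof.** *Directions of linearity.* By continuity of $f$, a point of $\Gamma$ that lies on only one bounding hyperplane is a kink point. The interiors of any two regions can be joined by a segment that meets these hyperplanes one at a time. Hence kink points exist.

Let $\mathcal N\ne\mathbb R^n$ be the space of vectors orthogonal to the normals $c$ of all kink points. For $\eta\in\mathcal N$, the vector $A_i\eta$ does not change across a kink, so $A_i\eta=A\eta$ for all $i$. Therefore

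$$f(z+\eta)=f(z)+A\eta\qquad(z\in\mathbb R^n,\ \eta\in\mathcal N).$$

In particular, translation by $\eta$ takes a kink point to a kink point with the same $A_i,b,c$.

*Choice of the point.* Since $(A,B)$ is controllable, there is a least $k\ge0$ such that the range of $A^kB$ is not contained in $\mathcal N$. Choose a kink point $x$ and a column $\beta$ of $B$ with $c^TA^k\beta\ne0$. By minimality, $A_i^l\beta=A^l\beta$ for $l\le k$, and $c^TA_i^l\beta=0$ for $l<k$.

For $\eta=\sum_{j<k}t_jA^j\beta\in\mathcal N$ and $0\le l<k$,

$$c^TA_i^lf(x+\eta)=c^TA_i^lf(x)+\sum_{j<k}t_j\,c^TA_i^{l+j+1}\beta .$$

The coefficient matrix vanishes above its antidiagonal and is nonzero on it, so it is invertible. After translating $x$, we may thus assume $c^TA_i^lf(x)=0$ for all $l<k$.

*Choice of the input.* Put $\zeta=f(x)+A_i(z-x)$ and solve

$$\dot z=\zeta-\beta\,\frac{c^TA_i^k\zeta}{c^TA_i^k\beta},\qquad z(0)=x.$$

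In the list $c^T(z-x),\,c^T\zeta,\dots,c^TA_i^{k-1}\zeta$, each function has the next as its derivative, and the last has derivative zero. All vanish at $t=0$, so all vanish identically. By (7), $z$ solves (1) for a short time, with a bounded input. ∎

For the rest of Sections 3.2 and 3.3, **assume that $S$ is unbounded**. Then $f$ is not affine, because $A$ is Hurwitz.

**Lemma 3.7.** *There is a projection $P=v\ell^T$, with $\ell^Tv=1$, such that $\lambda P\in S$ for every $\lambda>0$.*

**Proof.** *Minimal rank.* Let $Z\in\hat S$ have norm one and least possible rank $d$, and let $E$ be its range. The maps $ZM|_E$, $M\in\hat S$, form a semigroup of endomorphisms of $E$. If $Q\neq0$ is a limit of such maps, then $QZ$ is a nonzero element of $\hat S$, so $Q$ is invertible. By compactness, $|\det Q|\ge\gamma\|Q\|^d$ throughout this semigroup.

Its nonzero elements, normalized to $|\det Q|=1$, therefore form a bounded semigroup. The closure is a compact group and preserves an inner product on $E$. Thus $Q^*Q$ is scalar whenever $Q=ZM|_E$ with $M\in S_0$. This condition is polynomial in $M$, so it holds for all $M\in H$.

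Take $A_i,b,c$ from a kink point. By Lemma 3.5(ii), choose $M_1\in S_0$ with $c^TM_1|_E\neq0$. Then choose $M_2\in S_0$ with $ZM_2b\neq0$ and $ZM_2M_1|_E\ne0$. Set

$$Q(t)=ZM_2\,e^{t(A_i+bc^T)}e^{-tA_i}M_1|_E .$$

By Lemma 3.5(i), $Q(t)^*Q(t)$ is scalar. Also, $Q(0)$ is invertible and $Q(0)^{-1}\dot Q(0)=yz^*$ has rank one. Differentiation shows that $yz^*+zy^*$ is scalar. For $d\ge2$, this operator has the distinct eigenvalues $\langle y,z\rangle\pm|y||z|$, computed in the invariant inner product. Hence $d=1$.

*Adjusting the size.* Write $Z=\lim M_k/\|M_k\|$ with $M_k\in S_0$. The set $S$ contains matrices of every positive norm, since it is unbounded and $e^{tA}M\to0$ as $t\to\infty$. Fix $\rho>\gamma_0^{-2}$ and take $Y_k\in S$ with $\|Y_k\|=\rho/\|M_k\|$.

By (5), there are $K_k\in\mathcal K$ with $\|M_kK_kY_k\|\ge\gamma_0\rho$. These products are bounded. Any limit point is a rank-one matrix $yz^T\in S$ with $|y||z|\ge\gamma_0\rho$. By (5) again, some $K\in\mathcal K$ has $|z^TKy|>1$. Then

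$$(yz^TK)^2=\lambda_0P\in S,$$

where $\lambda_0=(z^TKy)^2>1$ and $P=v\ell^T$ is a projection. For integers $a\ge1$ and $t\ge0$,

$$(\lambda_0P)^ae^{tA}(\lambda_0P)^a=\lambda_0^{2a}(\ell^Te^{tA}v)P\in S .$$

The factor $\ell^Te^{tA}v$ is continuous, equals $1$ at $t=0$ and tends to $0$. So every positive multiple of $P$ occurs. ∎

### 3.3 Reduction to scalar maps

We need a version of Koenigs' classical linearization argument, proved in Appendix A.2.

**Lemma 3.8.** *Let $F$ be $C^1$ near $0$, with $F(0)=0$ and $\|F'(x)-F'(0)\|=O(|x|^{1/2})$. Suppose $F'(0)$ has a simple eigenvalue $\lambda>0$, $\lambda\neq1$, larger than the moduli of the others, with spectral projection $Q$. Then the maps*

$$\lambda^{-j}F^j(x)\quad(\text{if }\lambda<1),\qquad F^j(\lambda^{-j}x)\quad(\text{if }\lambda>1)$$

*converge in $C^1$ on a ball about $0$. The limit fixes $0$ and has derivative $Q$ there. All intermediate iterates are $O(|x|)$, uniformly in $j$.*

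Loops satisfying this Hölder condition have derivatives dense in $S$. Indeed, given a loop $w$ and a small $t$, choose $x$ near $0$ as in Lemma 3.2(ii). Add local motions from $0$ to $x$ and from $\phi_w(x)$ to $0$. The new loop satisfies the condition and has derivative $e^{tA}\phi_w'(x)e^{tA}$.

Choose such loop maps $F_+$ and $F_-$ with derivatives close to $2P$ and $P/2$. Their dominant eigenvalues satisfy $\mu>1>\nu>0$. Their spectral projections $P_\pm\in\hat S$ are close to $P$, so $P_+v\ne0$ and $\ell^TP_-\ne0$. On a small open ball $O$ about $0$, Lemma 3.8 gives $C^1$ limits

$$\Theta(x)=\lim_jF_+^j(\mu^{-j}x),\qquad \Lambda(x)=\lim_j\nu^{-j}F_-^j(x).$$

We take $O$ so small that all the iterates involved stay where the two loops are clean.

For each $j$, some integer $i$ satisfies $\nu\le\nu^i\mu^j\le1$. We can therefore fix integers $i_k,j_k\to\infty$ such that

$$r_k:=\mu^{-j_k}\to0,\qquad \nu^{i_k}/r_k\to\omega>0 .$$

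Let $U\subset\mathbb R^n$ be open. A $C^1$ map $g:U\to\mathbb R^n$ is a *block* if there are words $w_k$ with the following property. For every compact $\Omega\subset U$, the word $w_k$ is clean on $r_k\Omega$ for large $k$, and

$$r_k^{-1}\phi_{w_k}(r_kx)\to g(x)$$

uniformly on $\Omega$, together with the derivatives. A composition of blocks is a block on its natural domain. Each matrix of $S_0$ is a block, and by a diagonal argument so is each matrix of $S$. By (4), so is $x\mapsto e^{tA}x+\theta$ for any $t>0$ and $\theta\in\mathbb R^n$.

A scalar function $h$ on an open subset of $\mathbb R$ is *realizable* if $x\mapsto h(\ell^Tx)v$ is a block. Realizable functions are closed under composition. They also obey three rules.

- **(R1)** If $g$ is a block, then $s\mapsto\ell^Tg(sv)$ is realizable, since $P\circ g\circ P$ is a block.
- **(R2)** Every increasing affine function is realizable. Apply (R1) to $\lambda P$, and to $e^{tA}x+\theta$ with $t$ small.
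- **(R3)** If $M\in\hat S$ and $\ell^TMv\ne0$, then $s\mapsto s/(\ell^TMv)$ is realizable. Indeed, some $M_0\in S$ has $\ell^TM_0v$ of the same sign, and (R1) and (R2) apply.

Replacing $(v,\ell)$ by $(-v,-\ell)$ leaves $P$, and hence these constructions, unchanged.

**Lemma 3.9.** *For one of these two choices of sign, every convex piecewise-linear function with positive slopes is realizable on the complement of its breakpoints.*

**Proof.** *A closed trajectory through a kink.* Take the solution $z(t)$ of Lemma 3.6, shortened so that it stays in the open set where (7) holds. For $0\le\varepsilon\le\varepsilon_0$, form a word in three stages:

1. Steer $0$ to $z(0)$ by a word clean at $0$, with derivative $V$.
2. Follow $z$ for time $\varepsilon$.
3. Apply a fixed clean word mapping $z([0,\varepsilon_0])$ into $O_1$, and then a local motion to $0$.

The derivative $W_\varepsilon$ of the third stage at $z(\varepsilon)$ is continuous in $\varepsilon$. By Lemma 3.5(ii), we can add a fixed loop at the beginning, and then one at the end, so that

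$$c^TVv\ne0,\qquad \ell^TW_0b\neq0,\qquad \sigma_0:=\ell^TW_0Vv\ne0 .$$

Note that $W_0V\in S_0$.

*The rescaled map.* During the second stage, small deviations from $z(t)$ satisfy exactly

$$\dot\xi=A_i\xi+b(c^T\xi)_+ .$$

Let $\varepsilon$ be small and let $\xi(0)$ lie in a narrow open cone about $Vv$ or $-Vv$. Then $c^T\xi$ does not vanish on $[0,\varepsilon]$. The trajectory avoids $\Gamma$, and the stage acts on $\xi$ as $e^{\varepsilon(A_i+bc^T)}$ or $e^{\varepsilon A_i}$, according to the sign of $c^T\xi$.

Using the three-stage word for every $k$ thus defines a block on an open set containing $\{sv:s\neq0\}$. By (R1), the function equal to $\sigma_+(\varepsilon)s$ for $s>0$ and to $\sigma_-(\varepsilon)s$ for $s<0$ is realizable. Here $\sigma_\pm$ are continuous, $\sigma_\pm(0)=\sigma_0$, and

$$\sigma_+(\varepsilon)-\sigma_-(\varepsilon)=\varepsilon\,(\ell^TW_0b)\,|c^TVv|+o(\varepsilon).$$

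*Convex functions.* Choose the sign of $(v,\ell)$ so that $\ell^TW_0b/\sigma_0>0$. Then $\sigma_+/\sigma_-$ takes all values in some interval $(1,q_0)$. By (R3) and (R2), the function $s\mapsto s+(q-1)s_+$ is realizable off $0$ for $1<q<q_0$. Iteration gives every $q>1$. Composing these functions with increasing affine maps inserts the required breakpoints one at a time. ∎

Increasing convex maps cannot have two attracting fixed points. The opposite curvature comes from Assumption 2.1.

**Lemma 3.10.** *There are $R>0$, a function $h$ realizable on a neighborhood of $[0,R]$, and a nonempty open interval $J\subset(0,\infty)$ with the following property. For each $\alpha\in J$, the maximum of $h(s)-\alpha s$ over $[0,R]$ is attained in $(0,R)$.*

**Proof.** *A bounded function.* On $O$ we have $\Theta(x)=F_+^a(\Theta(\mu^{-a}x))$ for every integer $a\ge0$. This formula extends $\Theta$ continuously to $\mathbb R^n$. Repeating the loop of $F_+$ gives a bounded input. By Assumption 2.1, $\Theta(\mathbb R^n)$ therefore lies in a compact set $\Omega$, which contains $0$.

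We construct a loop map $\psi$ such that

$$\psi(\Omega)\subset O,\qquad \sigma:=\ell^TP_-\psi'(0)P_+v\ne0 .$$

Fix one loop for each derivative $K\in\mathcal K$. Map $\Omega$ into a very small ball about $0$ by a clean word, return the image of $0$ to $0$ by a local motion, and finish with one of the fixed loops. If the ball is small enough, the inclusion holds for every $K$. By (5), some $K$ gives $\sigma\ne0$.

The function

$$h_0(s)=\sigma^{-1}\ell^T\Lambda\big(\psi(\Theta(sv))\big)$$

is continuous and bounded on $\mathbb R$, with $h_0(0)=0$ and $h_0'(0)=1$. Choose $s_*>0$ with $h_0(s_*)>0$. For $R>s_*$ large enough, $h=h_0$ satisfies

$$\max\Big\{0,\frac{h(R)-h(0)}R\Big\}<\frac{h(s_*)-h(0)}{s_*}. \tag{8}$$

*A realizable approximation.* Take $a$ so large that $\mu^{-a}sv\in O$ for $|s|\le R+1$. Let $G$ be the map of a clean word, uniformly close to $\psi\circ F_+^a$. The rescaled maps

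$$r_k^{-1}\,F_-^{i_k}\circ G\circ F_+^{j_k}(r_kx)$$

show that $\omega\,\Lambda\circ G\circ\Theta$ is a block on $\{x\in O:G(\Theta(x))\in O\}$. Since $P_-\psi'(0)P_+\in\hat S$, rules (R1)–(R3) show that

$$h(s)=\sigma^{-1}\ell^T\Lambda\big(G(\Theta(\mu^{-a}sv))\big)$$

is realizable for $|s|<R+1$. It is uniformly close to $h_0$ there, so it satisfies (8).

Let $J$ be the open interval between the two sides of (8). For $\alpha\in J$, the function $h(s)-\alpha s$ is larger at $s_*$ than at $0$, and larger at $0$ than at $R$. ∎

### 3.4 Proof of Theorem 3.1

*Bounded semigroup.* If $S$ is bounded, Lemma 3.4 gives (2). Let $x_*$ be an asymptotically stable fixed point of an iterate $F$ of a period map. Its basin is open. The basin is also closed, since by (2) the maps $F^j$ are uniformly Lipschitz on bounded sets. Hence it is all of $\mathbb R^n$, and (I) holds. (See [6] for a related statement on nonexpansive systems.)

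*Unbounded semigroup.* Let $S$ be unbounded and fix $m$. Choose the sign of $(v,\ell)$ by Lemma 3.9, and take $h,R,J$ from Lemma 3.10. Choose distinct $\alpha_1,\dots,\alpha_m\in J$ and interior maximizers $s_j$ of $h(s)-\alpha_js$. Then $h'(s_j)=\alpha_j$, so the $s_j$ are distinct. Moreover,

$$h(s_l)+\alpha_l(s_j-s_l)>h(s_j)\qquad(l\ne j),$$

because equality would make $s_j$ a maximizer for $\alpha_l$ and force $h'(s_j)=\alpha_l$.

For small $\delta>0$, it follows that

$$\chi(s)=\min_l\big\{h(s_l)+(\alpha_l+\delta)(s-s_l)\big\}$$

coincides with its $j$th affine piece near $s_j$. This function is a concave, increasing, piecewise-linear bijection of $\mathbb R$. Its inverse is convex, and by Lemma 3.9 it is realizable near each $h(s_j)$. Hence $\chi^{-1}\circ h$ is realizable near the points $s_j$, and

$$(\chi^{-1}\circ h)(s_j)=s_j,\qquad(\chi^{-1}\circ h)'(s_j)=\frac{\alpha_j}{\alpha_j+\delta}\in(0,1).$$

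*Return to the system.* The associated block fixes each $s_jv$, with derivative $\frac{\alpha_j}{\alpha_j+\delta}P$. In a norm for which $P$ has norm one, it contracts $m$ disjoint closed balls into their interiors. So does $r_k^{-1}\phi_{w_k}(r_k\,\cdot)$ for large $k$.

Fix such a word $w=w_k$, of length $T$. The map $\phi_w$ has $m$ fixed points at which $w$ is clean and the derivative has norm less than one. By Lemma 3.2(i) and (3), there are disjoint small balls about these points that $\phi_{\tilde w}$ contracts into themselves whenever $\|\tilde w-w\|_1$ is small enough. Take for $\tilde w$ a $T$-periodic trigonometric polynomial. This gives (II).

Finally, (I) and (II) exclude each other. ∎

**Remark 3.11.** Estimate (2) cannot be replaced by convergence. Consider $\dot x=-\kappa(x)+u$, where $\kappa(0)=0$ and $\kappa$ has slope $0$ on $[1,2]$ and slope $1$ elsewhere. The assumptions and (I) hold, but $u=1$ has an interval of equilibria.

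## 4 Examples

For Lur'e loops the two cases can be told apart by a linear test. The reduction to a switched system is in the spirit of [10]; the conclusion in the unbounded case is what Theorem 3.1 adds.

**Proposition 4.1.** *Consider $\dot x=A_0x+b\,(u-\kappa(c^Tx))$, where $(A_0,b,c)$ is controllable and observable and $\kappa$ is piecewise-linear with slopes $k_i$ that are not all equal. Suppose Assumptions 2.1 and 2.4 hold, and put $A_i=A_0-k_ibc^T$. If the finite products of the matrices $e^{tA_i}$, $t\ge0$, form a bounded set, then (I) holds. Otherwise (II) holds.*

**Proof.** Feedback cancels $\kappa$, so any state can be steered to any other in arbitrarily short time. Feedback also preserves controllability, so each $(A_i,b)$ is controllable. A common invariant subspace is invariant under $A_0$ and $bc^T$. It either lies in $\ker c^T$ and is zero, or contains $b$ and is $\mathbb R^n$. Thus Assumptions 2.2 and 2.3 hold.

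By Lemma 3.2(i), $S$ lies in the closure of the set of products. Conversely, let $\Pi$ be a product. Start and end at the equilibrium, and alternate very fast transfers with short stays inside the regions prescribed by $\Pi$. Replace this word by a nearby clean one, and close it with a local motion of length one. A transfer of duration $t$ contributes a factor $I+O(t)$ to the derivative, so in the limit $e^A\Pi\in S$. Hence $S$ is bounded exactly when the products are, and Section 3.4 applies. ∎

**Example 1.** Let $B=(0\ \ 1)^T$, and let

$$A_1=\begin{pmatrix}-0.1&1\\-5&-0.1\end{pmatrix},\qquad A_2=\begin{pmatrix}-0.1&1\\-1&-0.1\end{pmatrix}$$

act on the two sides of the line $x_1=0$. This is a minimal Lur'e loop in which $\kappa(x_1)$ has slopes $5$ and $1$. The function $V=\frac12(x_1\kappa(x_1)+x_2^2)$ satisfies $\dot V=-0.2V+x_2u$, so Assumption 2.1 holds. Any nonzero constant input gives Assumption 2.4.

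With $t_1=\pi/(2\sqrt5)$ and $t_2=\pi/2$,

$$e^{t_2A_2}e^{t_1A_1}=-e^{-0.1(t_1+t_2)}\operatorname{diag}\big(\sqrt5,\,1/\sqrt5\big).$$

The spectral radius is about $1.78$. The oscillator is therefore unboundedly multistable, although both modes are Hurwitz. By Theorem 5.1 below, its incremental $\mathcal L_2$-gain to $x_1$ is infinite.

These are the matrices of [21, Example 1], where a numerical gain bound of $5.005$ is reported. The partition is specified there by a figure. The line $x_1=0$ is the only switching boundary that makes the vector field continuous, and for this system the reported bound cannot hold.

**Example 2.** The smooth system

$$\dot x=-x^3+3x^2-\tfrac52x+u$$

is input-to-state stable and reachable, and its origin is exponentially stable. It is not incrementally stable, since $x=1$ is an unstable equilibrium for $u=\frac12$. Yet a scalar periodic equation that is cubic in $x$, with constant nonzero leading coefficient, has at most three periodic solutions (see [13]). So the alternative fails for smooth systems.

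Now interpolate the cubic linearly on a finite grid containing $0$, and extend the interpolant with negative slopes. If the grid is fine enough, some piece has positive slope and contains an unstable equilibrium for a constant input. Assumptions 2.1–2.4 hold, so the PWA model is unboundedly multistable, however fine the grid. PWA approximation thus does not preserve bounds on the number of steady states.

## 5 Connection with incremental $\mathcal L_2$-gain stability

Equip (1) with an output $y=C_ix+d_i+Du$ for $x\in X_i$. The incremental $\mathcal L_2$-gain from $x_0$ is *finite* if there is $\eta$ such that $\|y-\tilde y\|_2\le\eta\|u-\tilde u\|_2$ for all $u,\tilde u\in\mathcal L_2$, both solutions starting at $x_0$.

**Theorem 5.1.** *Suppose Assumptions 2.1–2.4 hold and some $C_i$ is nonzero. If the incremental $\mathcal L_2$-gain from one initial state is finite, then (I) holds.*

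**Proof.** Work in the translated coordinates of Section 3. Choose a word $w$, clean at $0$, that steers $0$ into the interior of a region $X_i$ with $C_i\neq0$. Put $V=\phi_w'(0)$. For $M\in S_0$ and small $\theta\in\mathbb R^n$, apply in order:

1. a word from $x_0$ to $0$;
2. a local motion of length one from $0$ to $\theta$;
3. a loop with derivative $M$, followed by $w$;
4. a fixed word, of length $t_0>0$, along which $\phi_w(0)$ stays in the interior of $X_i$.

Afterwards set the original input to zero, so that it belongs to $\mathcal L_2$.

The inputs for $\theta$ and for $0$ differ only in the second stage, by at most $\gamma|\theta|$ in $\mathcal L_2$. During the fourth stage, the outputs differ by $C_ie^{tA_i}VM\theta+o(|\theta|)$. Letting $\theta\to0$ along rays gives

$$\int_0^{t_0}|C_ie^{tA_i}VM\theta|^2dt\le\eta^2\gamma^2|\theta|^2\qquad\text{for all }\theta .$$

The quadratic form $\xi\mapsto\int_0^{t_0}|C_ie^{tA_i}\xi|^2dt$ has its kernel in $\ker C_i$, so it dominates a positive multiple of $|C_i\xi|^2$. Hence $\|C_iVM\|$ is bounded over $M\in S_0$. Replacing $M$ by $KM$, with $K\in\mathcal K$, and using (5) shows that $S$ is bounded. ∎

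**Remark 5.2.** The connection in [21, Section 5] assumes uniform observability and uniform reachability, and concludes asymptotic convergence. Theorem 5.1 uses Assumptions 2.1–2.4 instead, and gives the weaker conclusion (I). For switched linear systems it is known that finite gain need not imply convergence without uniform observability [5].

## 6 Concluding remarks

For continuous PWA systems satisfying Assumptions 2.1–2.4, incremental stability in the sense of (2) is necessary and sufficient for any bound on the number of exponentially stable periodic responses that is uniform over inputs. When such a bound exists, it can be taken equal to one.

Three questions remain open. The proof gives no estimate of the period or amplitude needed to produce $m$ responses. It does not cover cascades or uncontrollable modes, where the switching surface of Lemma 3.6 need not affect the unstable part of the dynamics. Finally, discontinuous PWA systems would require a different treatment of the derivatives in Section 3.1.

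## A Appendix

### A.1 Proof of Lemma 3.2

*Derivatives.* Let $x(t)$ be a trajectory of $w$ that starts at $x$ and spends zero time in $\Gamma$. Let $M$ be the transition matrix of $\dot\xi=f'(x(t))\xi$. Consider two trajectories of $\tilde w$ starting within $r$ of $x$, where $\|\tilde w-w\|_1\le r$. Both stay within $\gamma r$ of $x(t)$.

Their difference $\xi$ satisfies $\dot\xi=f'(x(t))\xi$ whenever $\operatorname{dist}(x(t),\Gamma)>\gamma r$. At other times, this equation holds up to an error of at most $2L|\xi|$. By variation of constants, the Lipschitz constant of $z\mapsto\phi_{\tilde w}(z)-Mz$ on the ball is at most

$$\gamma'\operatorname{meas}\{t:\operatorname{dist}(x(t),\Gamma)\le\gamma r\}. \tag{9}$$

This tends to zero with $r$. In particular, $\phi_w$ is strictly differentiable at $x$. Strict differentiability at every point of an open set implies continuous differentiability there, which proves (i).

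*Hölder estimate.* The function $\operatorname{dist}(\cdot,\Gamma)^{-1/2}$ is locally integrable, and the transition maps are uniformly bi-Lipschitz on $[0,T]$. By Fubini's theorem,

$$\int_0^T\operatorname{dist}(x(t),\Gamma)^{-1/2}dt<\infty$$

for almost every initial state. Markov's inequality then bounds (9) by $O(r^{1/2})$, which proves (ii).

*Density.* Let $u$ be analytic, and suppose some trajectory spends positive time in $\Gamma$. Then, on a set of times $\mathcal T$ of positive measure, it lies in one region $X_i$ and in one bounding hyperplane $\{c^Tx=d\}$. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. By induction, for every $k\ge1$,

$$c^TA_i^kx+c^TA_i^{k-1}a_i+\sum_{l<k}c^TA_i^{k-1-l}Bu^{(l)}=0\quad\text{a.e. on }\mathcal T.$$

Combine these identities and $c^Tx=d$ with the coefficients of the characteristic polynomial of $A_i$. The Cayley–Hamilton theorem eliminates $x$, and we find that $\pi(d/dt)u$ is constant almost everywhere on $\mathcal T$, where

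$$\pi(s)=\det(sI-A_i)\,c^T(sI-A_i)^{-1}B.$$

By analyticity it is constant on $[0,T]$.

Only finitely many polynomial rows $\pi$ arise, and each is nonzero by controllability. Choose a real $\alpha\ne0$ and $u_0\in\mathbb R^p$ with $\pi(\alpha)u_0\neq0$ for all of them. If $q$ is a polynomial input and $\varepsilon\ne0$, then $u(t)=q(t)+\varepsilon e^{\alpha t}u_0$ makes every $\pi(d/dt)u$ nonconstant. These inputs are therefore clean, and they are dense in $\mathcal L_1[0,T]$. ∎

### A.2 Proof of Lemma 3.8

Put $N=F'(0)/\lambda$, so that $N^j\to Q$, and use a norm in which $\|N\|=1$. Near $0$,

$$|F(z)|\le\lambda|z|(1+\gamma|z|^{1/2}).$$

Let $x_l=F^l(x)$ if $\lambda<1$, and $x_l=F^l(\lambda^{-j}x)$ if $\lambda>1$. For $|x|\le2\rho$ with $\rho$ small, induction gives, respectively,

$$|x_l|\le2\lambda^l|x|,\qquad |x_l|\le2\lambda^{l-j}|x|\qquad(0\le l\le j).$$

In both cases the derivative of the map in the lemma is the ordered product of the factors

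$$\lambda^{-1}F'(x_l)=N+O(|x_l|^{1/2}),\qquad 0\le l<j.$$

The errors are dominated by a geometric series. Hence any product of consecutive factors is uniformly bounded. It differs from the corresponding power of $N$ by $O(\sum|x_l|^{1/2})$, the sum running over those factors.

*The case $\lambda<1$.* Fix $a$. The first $a$ factors do not depend on $j$, and the product of the others is $N^{j-a}+O(\lambda^{a/2})$. Letting $j\to\infty$ and then $a\to\infty$ shows that the derivatives are uniformly Cauchy. All the maps fix $0$, so they converge in $C^1$.

*The case $\lambda>1$.* Put $\Theta_j(x)=F^j(\lambda^{-j}x)$ and let $|x|\le\rho$. For fixed $a$,

$$\Theta_j=\Theta_a\circ z_j,\qquad z_j(x)=\lambda^a\Theta_{j-a}(\lambda^{-a}x).$$

Here $z_j(0)=0$, $|z_j|\le2\rho$ and $z_j'=N^{j-a}+O(\lambda^{-a/2})$. The maps $\Theta_a$ are uniformly Lipschitz, so $(\Theta_j)$ is uniformly Cauchy. For fixed $a$, it follows that $z_j$ and $\Theta_a'\circ z_j$ converge uniformly as $j\to\infty$. The identity

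$$\Theta_j'=(\Theta_a'\circ z_j)\big(N^{j-a}+O(\lambda^{-a/2})\big)$$

then shows that the derivatives are uniformly Cauchy.

In both cases the derivative of the limit at $0$ is $\lim N^j=Q$. ∎

## References

[1] D. Angeli. A Lyapunov approach to incremental stability properties. *IEEE Trans. Automat. Control*, 47:410–421, 2002.

[2] Y. Benoist and J.-F. Quint. *Random Walks on Reductive Groups*. Springer, 2016.

[3] M. A. Berger and Y. Wang. Bounded semigroups of matrices. *Linear Algebra Appl.*, 166:21–27, 1992.

[4] G. Berkolaiko and M. Grinfeld. Multiplicity of periodic solutions in bistable equations. arXiv:cond-mat/0310735.

[5] Y. Chitour, P. Mason and M. Sigalotti. A characterization of switched linear control systems with finite $L_2$-gain. arXiv:1509.03818.

[6] S. Coogan. A contractive approach to separable Lyapunov functions for monotone systems. arXiv:1704.04218.

[7] A. Duvall and E. D. Sontag. Global exponential stability (and contraction of an unforced system) does not imply entrainment to periodic inputs. arXiv:2310.03241.

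[8] V. Fromion, S. Monaco and D. Normand-Cyrot. The weighted incremental norm approach: from linear to nonlinear $H_\infty$ control. *Automatica*, 37:1585–1592, 2001.

[9] V. Fromion and M. G. Safonov. Popov–Zames–Falb multipliers and continuity of the input/output map. *IFAC Symposium on Nonlinear Control Systems*, 2004.

[10] V. Fromion, M. G. Safonov and G. Scorletti. Necessary and sufficient conditions for Lur'e system incremental stability. *European Control Conference*, 2003.

[11] I. Ya. Goldsheid and G. A. Margulis. Lyapunov indices of a product of random matrices. *Russian Math. Surveys*, 44(5):11–71, 1989.

[12] W. P. Heath, S. Das and J. Carrasco. Multipliers for forced Lurye systems with slope-restricted nonlinearities. arXiv:2512.24453.

[13] A. Lins Neto. On the number of solutions of the equation $dx/dt=\sum_{j=0}^na_j(t)x^j$, $0\le t\le1$, for which $x(0)=x(1)$. *Invent. Math.*, 59:67–76, 1980.

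[14] W. Lohmiller and J.-J. E. Slotine. On contraction analysis for non-linear systems. *Automatica*, 34:683–696, 1998.

[15] R. Ortega. Counting periodic solutions of the forced pendulum equation. *Nonlinear Anal.*, 42:1055–1062, 2000.

[16] A. Pavlov, A. Pogromsky, N. van de Wouw and H. Nijmeijer. On convergence properties of piecewise affine systems. *Int. J. Control*, 80:1233–1247, 2007.

[17] B. G. Romanchuk and M. C. Smith. Incremental gain analysis of piecewise linear systems and application to the antiwindup problem. *Automatica*, 35:1275–1283, 1999.

[18] S. W. Shaw and P. J. Holmes. A periodically forced piecewise linear oscillator. *J. Sound Vib.*, 90:129–155, 1983.

[19] D. J. W. Simpson. Sequences of periodic solutions and infinitely many coexisting attractors in the border-collision normal form. arXiv:1312.2651.

[20] D. Turaev. Maps close to identity and universal maps in the Newhouse domain. *Comm. Math. Phys.*, 335:1235–1277, 2015.

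[21] S. Waitman, P. Massioni, L. Bako, G. Scorletti and V. Fromion. Incremental analysis of nonlinear systems with efficient methods for piecewise-affine systems. arXiv:1611.08322.

[22] S. Waitman, P. Massioni, L. Bako and G. Scorletti. Incremental $\mathcal L_2$-gain stability of piecewise-affine systems with piecewise-polynomial storage functions. *Automatica*, 107:224–230, 2019.

[23] G. Zames. On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Trans. Automat. Control*, 11:228–238, 1966.
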